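# Smooth Densities in Forgetful Learning Processes

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the limiting distribution of the synaptic couplings in a forgetful neural net, which Edalat identified with the fixed point of an operator on a probabilistic power domain. We take the learning rule to be $\tanh$ or, more generally, any $C^\infty$ increasing rule of the smooth class whose third derivative at the origin is non-zero. We show that, for each $k$, this distribution has a $C^k$ density for *every* sufficiently small learning intensity, without any arithmetic or separation condition. After rescaling, the density converges with $k$ derivatives to an explicit function as the intensity tends to zero. For small intensities, we then obtain a local limit theorem on intervals which are exponentially short in the number of stored patterns.

## 1 Introduction

Forgetful neural nets [11,5] store each new pattern by a local, non-linear update of their couplings. For random patterns, a coupling evolves by $x_m=\phi(x_{m-1}\pm\epsilon)$ with independent fair signs. Here $\phi$ is the learning rule and $\epsilon$ is the learning intensity, which is small in a large net. Edalat [7, Theorem 5.1] showed that the distribution of $x_m$ tends to the invariant measure of the corresponding iterated function system (IFS), and he determined the support of this measure. These results do not say whether it has a density. Behn *et al.* [5] had found evidence of multifractal structure.

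Much has since been learned about invariant measures of overlapping non-linear systems. Their Fourier transforms decay with some positive exponent under uniform contraction and a non-linearity condition [1,2], but this does not yield a density. Rapaport [17] computed their dimension for exponentially separated analytic systems, and a criterion for separation is given in [3]. Under transversality there are results on absolute continuity for almost every parameter [4]. For exponentially separated Möbius maps, Paik and Shmalo [15] have announced absolute continuity whenever the entropy exceeds the rate of contraction, and Hölder continuity in a particular example. They ask whether a larger ratio of the two forces a continuous density.

Densities of class $C^k$ have been obtained for almost every Bernoulli convolution with parameter near $1$ by Erdős [8], for specially constructed random walks with algebraic entries by Bourgain [6] and Lequen [13], and for self-similar measures in dimension at least three, under a spectral gap assumption, by Lindenstrauss and Varjú [14].

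In this paper we prove smoothness with no exceptional parameters. For $\phi=\tanh$, and for the other rules specified in Section 3, the Fourier transform of the limiting distribution decays faster than any prescribed power for all $\epsilon$ below a threshold depending on that power. The estimate is uniform in $\epsilon$. It gives a $C^k$ density, identifies its shape, and strengthens the weak convergence in [7, Theorem 5.1] to a local limit theorem. We know of no earlier family of two-map systems on the line for which densities of arbitrarily high order were obtained on whole intervals of parameters. Our thresholds are not explicit, and we do not treat the marginalist rule or the learning automata of [7].

The proof uses the fact that the learning maps lie in no finite-dimensional group. Their first $k$ derivatives at a point acquire information at a rate proportional to $k^2$. An interpolation argument transfers this information to a bounded number of derivatives, and a projection theorem of Gan, Guo and Wang [10] transfers it to the value and the first derivative. We can then refine the distribution of a coupling much faster than the maps contract.

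## 2 Domain-theoretic and Analytic Framework

We first recall the setting of [7]. Let $\mathbf UI$ be the upper space of a compact interval $I$, and $\mathbf P^1\mathbf UI$ its normalised probabilistic power domain. Continuous maps $\phi_\pm:I\to I$, each with probability $1/2$, define the transition operator
$$T\mu=\tfrac12\mu\circ\phi_+^{-1}+\tfrac12\mu\circ\phi_-^{-1}.$$
The valuation $T^n\delta_I$ puts weight $2^{-n}$ on each node $\phi_{i_1}\cdots\phi_{i_n}I$ of the IFS tree. If every branch shrinks to a point, then $\bigsqcup_nT^n\delta_I$ is the unique invariant probability measure.

We need two results from analysis. The first is Hörmander's theorem in the form given by Ichihara and Kunita.

**Theorem 2.1** [12] *Let $V_0$ be a smooth vector field and $V_1$ a constant one on an open set $\mathcal J\subseteq\mathbb R^n$. Suppose that the solutions of $dX=V_0(X)\,dt+V_1\,dW$ remain in $\mathcal J$ for all time. If the ideal generated by $V_1$ in the Lie algebra generated by $V_0,V_1$ spans $\mathbb R^n$ at every point, then $X_1$ has a density which is jointly continuous in the initial and final points.*

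For the second, fix $D\ge2$ and identify $a\in\mathbb R^{D+1}$ with the polynomial $P(\theta)=\sum_{i=0}^D a_i\theta^i/i!$. For each $\theta$ in a $\delta$-net of $[-1,1]$, tile $\mathbb R^{D+1}$ by boxes of size $\delta\times\delta\times1\times\dots\times1$ whose long sides are parallel to the subspace $\{P(\theta)=P'(\theta)=0\}$.

**Theorem 2.2** [10, Theorem 2.1] *Let $0<\alpha<2$ and $\eta>0$. Let $\sigma$ be a measure on the unit ball which gives mass at most $K\rho^\alpha$ to every ball of radius $\rho$, for all $\rho>0$. Let $\mathbb W$ be a family of boxes from these tilings such that each point in the support of $\sigma$ lies in at least $\delta^{\eta-1}$ of them. Then*
$$\#\mathbb W\ge c\,\sigma(\mathbb R^{D+1})\,K^{-1}\delta^{-1-\alpha+C\sqrt\eta},$$
*where $C$ depends only on $D$, and $c>0$ only on $D,\alpha,\eta$.*

We use it in the following form.

**Proposition 2.3** *For each $D\ge2$ there are $\eta,C>0$ such that the following holds for small $\delta$. Let $\sigma$ be a finitely supported measure of mass at most $1$ on the ball of radius $1/2$, giving mass at most $\delta^{-0.03}\rho^2$ to every ball of radius $\rho\ge\delta$. Let $H_\theta\subset\mathbb R^2$ be a union of at most $\delta^{-1.91}$ squares of side $\delta$, depending measurably on $\theta$. Then*
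$$\int_{-1}^1\sigma\{P:(P(\theta),P'(\theta))\in H_\theta\}\,d\theta\le C\delta^\eta.$$

*Proof.* The integral is an average of Riemann sums over translates of $\delta\mathbb Z$, so it suffices to bound each such sum. Polynomials counted for fewer than $\delta^{\eta-1}$ values of $\theta$ contribute at most $\delta^\eta$. Let $\sigma'$ be the restriction of $\sigma$ to the others, convolved with the uniform distribution on a ball of radius $\delta$.

Theorem 2.2 applies to $\sigma'$ with $\alpha=1.99$ and $K=C\delta^{-0.03}$. For $\mathbb W$ we take the boxes which meet the $\delta$-neighbourhoods of the preimages of the sets $H_\theta$ within the unit ball; there are at most $C\delta^{-2.91}$ of them. Thus $\sigma'$ has mass at most $C_\eta\delta^{0.05-C\sqrt\eta}$, which suffices if $\eta$ is small. $\square$

## 3 Forgetful Neural Nets

We call $\phi:\mathbb R\to\mathbb R$ an *admissible rule* if it is odd, increasing and $C^\infty$, if $\phi''(x)<0$ for $x>0$, and if
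$$\phi(x)=x-bx^3+O(x^5)\quad\text{near }0,\qquad b>0.$$
The prototype $\tanh$ is admissible, with $b=1/3$. For independent unbiased patterns, a normalised coupling satisfies
$$x_m=\phi(x_{m-1}+\epsilon h_m),\qquad x_0=0,\tag{1}$$
where the $h_m$ are independent and equal $\pm1$ with probability $1/2$; see [7, Section 5].

Put $\phi_\pm(x)=\phi(x\pm\epsilon)$, let $x_\pm$ be the fixed points of these maps, and let $I=[x_-,x_+]$. Then $x_+=-x_-\sim(\epsilon/b)^{1/3}$ as $\epsilon\to0$. The maps strictly decrease distances on $I$, so the branches of the IFS tree shrink to points. The limiting distribution of $x_m$ is
$$\mu_\epsilon=\bigsqcup_nT^n\delta_I.$$
Let $\nu_\epsilon$ be its image under $x\mapsto x/\sqrt\epsilon$, and write $\widehat\nu(\xi)=\int e^{i\xi y}\,d\nu(y)$. Our main result is the following.

**Theorem 3.1** *Let $\phi$ be admissible. There is $c>0$ and, for each integer $k\ge1$, there are $\epsilon_k,C_k>0$ with the following properties.*

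(i) *For every $0<\epsilon\le\epsilon_k$ and every real $\xi$,*
$$|\widehat{\nu_\epsilon}(\xi)|\le C_k(1+|\xi|)^{-k-2}.$$
*In particular, $\mu_\epsilon$ and $\nu_\epsilon$ have densities of class $C^k$ on $\mathbb R$.*

(ii) *As $\epsilon\to0$, the density of $\nu_\epsilon$ converges to $Z^{-1}e^{-by^4/2}$, where $Z$ is the normalising constant. The convergence is uniform on $\mathbb R$, together with that of the first $k$ derivatives.*

(iii) *For every $0<\epsilon\le\epsilon_k$, every $m\ge1$ and every interval $J$ of length $|J|\ge e^{-k\epsilon m}$,*
$$\big|\mathbb P(x_m/\sqrt\epsilon\in J)-\nu_\epsilon(J)\big|\le C_ke^{-c\epsilon m}|J|.$$

The threshold has to depend on $k$.

**Proposition 3.2** *If $\mu_\epsilon$ has a $C^k$ density on $\mathbb R$, then $k+1\le\ln2/|\ln\phi_+'(x_+)|$. In particular, it never has a $C^\infty$ density on $\mathbb R$.*

*Proof.* The node $\phi_+^nI$ has mass at least $2^{-n}$, right endpoint $x_+$ and length $(\phi_+'(x_+)+o(1))^n$. A $C^k$ density which vanishes to the right of $x_+$ gives it mass $O(|\phi_+^nI|^{k+1})$. $\square$

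For the marginalist rule $\phi(x)=\lambda x$, the limiting distribution is a Bernoulli convolution. Its Fourier transform has no power decay when $1/\lambda$ is a Salem number [16]. An analogue of (i) for all $\lambda$ near $1$ would therefore imply Lehmer's conjecture for Salem numbers. Our proof depends on the cubic term of $\phi$.

## 4 Blocks of Patterns

For small $\epsilon$, Equation (1) uses only the values of $\phi$ on $[-1,1]$. We may therefore alter $\phi$ elsewhere, keeping it odd and $C^\infty$, so that $0<\phi'<1$ away from $0$ and $\phi'=\operatorname{sech}^2$ outside $[-2,2]$. Then $\psi=\ln\phi'$ has bounded derivatives of every positive order, and for $z\neq0$,
$$\psi'(z)^2\le C(1-\phi'(z)),\qquad-\psi(z)\le Cz^2,\qquad\phi(z)^{-2}\ge z^{-2}+c.\tag{2}$$
These inequalities follow from Taylor's formula near $0$, from the explicit form of $\phi'$ near infinity, and from compactness in between.

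We now allow any real initial value in (1), and group the patterns into *blocks* of length $\lceil1/\epsilon\rceil$. Let $f_i:\mathbb R\to\mathbb R$ be the map performed by the $i$th block in the variable $y=x/\sqrt\epsilon$. The $f_i$ are independent and identically distributed, and each takes finitely many values. Put $F_t=f_t\circ\dots\circ f_1$, with $F_0$ the identity. The *$k$-jet* of a map $F$ with positive derivative is
$$J^kF(y)=(F(y),F'(y),\dots,F^{(k)}(y))\in\mathcal J_k=\mathbb R\times(0,\infty)\times\mathbb R^{k-1}.$$
Distances between jets are taken in the maximum norm.

Constants $C,c$ may depend on $\phi$ and on fixed parameters such as $k,p,q,A$, but never on $\epsilon,t,y$ or $\xi$. A statement holds *eventually* if it holds for all $t\ge t_0$ and all $\epsilon\le\epsilon_0$, where $t_0$ and $\epsilon_0$ are constants of this kind. It is essential that $\epsilon_0$ does not depend on $t$.

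**Lemma 4.1** *There is $C_0\ge1$, depending only on $\phi$, such that the following hold.*

(a) *For $i,t\ge1$ and $\epsilon\le1$, we have $0<F_t'\le1$ and $|F_t^{(i)}|\le C_it^{i-1}F_t'$.*

(b) *Given $a\ge1$, for small $\epsilon$ and all $u>0$ we have $\mathbb P(\sup_y|f_1(y)|>u)\le C_ae^{-au^2}$.*

(c) *Given $p\ge1$, for small $\epsilon$ and all $t,y$ we have $\mathbb E\,F_t'(y)^{-p}\le\exp(y^2+C_0p^2t)$.*

*Proof.* We work in the variable $x$ and put $z_j=x_{j-1}+\epsilon h_j$.

(a) Regard $x_j$ as a function of $x_0$. We show by induction on $i$ that $|x_j^{(i)}|\le C_in^{(i-1)/2}x_j'$ for $j\le n$. This is trivial for $i=1$. If it holds up to order $i$, the chain rule gives
$$|(\psi\circ z_j)^{(i)}|\le C|\psi'(z_j)|\,x_{j-1}'\,n^{(i-1)/2}+Cn^{(i-2)/2}.$$
By (2),
$$\sum_j\psi'(z_j)^2(x_{j-1}')^2\le C\sum_j(x_{j-1}'-x_j')\le C.$$
Since $\ln x_j'=\sum_{l\le j}\psi(z_l)$, the Cauchy–Schwarz inequality gives $|(\ln x_j')^{(i)}|\le Cn^{i/2}$, and likewise for the lower positive orders. Differentiating $x_j'=\exp(\ln x_j')$ $i$ times completes the induction. Now take $n=t\lceil1/\epsilon\rceil$ and rescale.

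(b) Let $n=\lceil1/\epsilon\rceil$, $\theta=1/(16a)$ and $n'=\lceil\theta/\epsilon\rceil$. For $n-n'\le j\le n$ put
$$s_j=\epsilon(h_{j+1}+\dots+h_n),\qquad s_*=\max_j|s_j|,\qquad w_j=x_j+s_j-s_*.$$
Then $z_j=w_{j-1}+(s_*-s_j)$. As $\phi'\le1$, we get $w_j\le\phi(w_{j-1})$. By (2), the $n'$th iterate of $\phi$ is bounded by $(cn')^{-1/2}$. Using symmetry, we obtain
$$\sup|f_1|\le(c\theta)^{-1/2}+s_*/\sqrt\epsilon.$$
For $\epsilon\le\theta$, Hoeffding's maximal inequality gives $\mathbb P(s_*>u\sqrt\epsilon)\le2e^{-4au^2}$, and (b) follows.

(c) By (2), $z^2-\phi(z)^2\ge c\min(z^4,z^2)$. Hence, for $\epsilon$ small in terms of $p$,
$$-p\psi(z)+\phi(z)^2/\epsilon\le(1/\epsilon-2)z^2+C'p^2\epsilon,$$
where $C'$ depends only on $\phi$. From $\cosh u\le e^{u^2/2}$ we also have
$$\mathbb E\exp\big((1/\epsilon-2)(x+\epsilon h_1)^2\big)\le\exp(x^2/\epsilon+\epsilon).$$
Thus the expectation of $(x_j')^{-p}\exp(x_j^2/\epsilon)$ grows by a factor of at most $e^{(C'+1)p^2\epsilon}$ at each step. There are at most $2t/\epsilon$ steps. $\square$

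The next lemma says that the jet of one block appears to have a bounded density at any fixed resolution. We write $S^\rho$ for the closed $\rho$-neighbourhood of a set $S$.

**Lemma 4.2** *Let $k\ge1$ and $Y>0$, and let $\mathcal K\subset\mathcal J_k$ be compact. There is $C$ such that, for each $\rho>0$ and all $\epsilon$ small in terms of $k,Y,\mathcal K,\rho$,*
$$\mathbb P(J^kf_1(y)\in S)\le C\operatorname{vol}(S^\rho)\qquad\text{for all }|y|\le Y,\ S\subseteq\mathcal K.$$

*Proof.* On bounded sets, one step of (1) in the variable $y$ is
$$y\mapsto y+\sqrt\epsilon h-b\epsilon(y+\sqrt\epsilon h)^3+O(\epsilon^2).$$
Along any sequence $\epsilon\to0$, the theorems of Donsker and Skorokhod allow us to assume that the rescaled sums of the $h_j$ converge uniformly to a Brownian motion $W$. By Gronwall's inequality, $f_1$ then converges locally uniformly to the time-one map of
$$dy=-by^3\,dt+dW.\tag{3}$$
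By Lemma 4.1(a), all its derivatives converge locally uniformly too.

A vector field $v\partial$ on the line induces a vector field on $\mathcal J_k$, whose value at $J^kF(y)$ is $J^k(v\circ F)(y)$. This correspondence preserves brackets. The $k$-jet of the flow of (3) is the diffusion on $\mathcal J_k$ given by the fields induced by $-by^3\partial$ and $\partial$. It exists for all time, since the flow of (3) does and is smooth with positive derivative.

Repeated brackets of $\partial$ with $y^3\partial$ give multiples of $y^2\partial$ and $y\partial$. Moreover,
$$[y^2\partial,y^n\partial]=(n-2)y^{n+1}\partial,\qquad[\partial,y^4\partial]=4y^3\partial.$$
So the ideal generated by $\partial$ contains every polynomial vector field. As $F'(y)\ne0$, the induced fields span $\mathbb R^{k+1}$ at every point of $\mathcal J_k$.

By Theorem 2.1, we can choose $C$ larger than the maximum of the time-one density over initial jets $(y,1,0,\dots,0)$ with $|y|\le Y$ and final jets in $\mathcal K$. Only finitely many closed cubes $Q$ of the $\rho$-grid meet $\mathcal K$. By weak convergence and compactness of $[-Y,Y]$, each satisfies $\mathbb P(J^kf_1(y)\in Q\cap\mathcal K)\le C\rho^{k+1}$ for small $\epsilon$ and all $|y|\le Y$. Now sum over the cubes which meet $S$. $\square$

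## 5 The Distribution of Jets

Fix a number $A$ so large that $M=(C_0+5)\sqrt A$ is at most $A/200$, and put
$$r=e^{-At}.$$
By Lemma 4.1(b), and by Lemma 4.1(c) with $p=\sqrt A$, we eventually have
$$\mathbb P(\sup|F_t|>\sqrt t)\le r,\qquad\mathbb P(F_t'(y)<e^{-Mt})\le r\quad\text{for }|y|\le2\sqrt t.\tag{4}$$

Given $y$, write $y_i=F_i(y)$, $\lambda_i=f_i'(y_{i-1})$ and $\Lambda_i=F_i'(y)$. Call block $i$ *regular* if
$$|y_{i-1}|,|y_i|\le Y\quad\text{and}\quad\theta\le\lambda_i\le e^{-\beta}.$$
The positive constants $Y,\theta,\beta$ are chosen in this order, by Lemma 4.1(b), Lemma 4.1(c) and the case $k=1$ of Lemma 4.2. For any prescribed $\eta>0$, we can choose them so that, for small $\epsilon$, the event
$$\{|y_i|>Y\}\cup\{|y_{i-1}|\le Y,\ \lambda_i\notin[\theta,e^{-\beta}]\}$$
has probability at most $\eta$ given the earlier blocks.

If $n$ of these events occur, then at most $2n+1$ blocks are irregular. For $t\ge30$, every real $y$ and a suitable $\eta=\eta(A)$, it follows that
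$$\mathbb P(\text{more than }t/10\text{ of the first }t\text{ blocks are irregular})\le2^t\eta^{t/30}\le r.\tag{5}$$
Let $G_y$ be the event that at most $t/10$ of these blocks are irregular and $F_t'(y)\ge r$. For $|y|\le2\sqrt t$, it eventually has probability at least $1-2r$.

The following proposition treats normalised jets as the points of a second random contracting system. The idea is related to the dual IFS of [3].

**Proposition 5.1** *There is $\kappa>0$, depending only on $\phi$ and $A$, such that for each $k\ge2$ the following holds eventually. For every $y$ and every set $S$ of diameter at most $r^{2k}$,*
$$\mathbb P\big(G_y\text{ and }J^kF_t(y)\in S\big)\le r^{\kappa k^2}.$$

*Proof.* Consider the group of polynomials $g(z)=z+c_2z^2+\dots+c_kz^k$ under composition modulo $z^{k+1}$. It has the automorphisms $D_\lambda g(z)=\lambda^{-1}g(\lambda z)$, $\lambda>0$. With $\|g\|=\max_i|c_i|^{1/(i-1)}$, we have
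$$\|D_\lambda g\|=\lambda\|g\|,\qquad\|gh\|\le\|g\|+\|h\|,\qquad\|g^{-1}\|\le C\|g\|.$$
The second relation holds because $g$ is majorised coefficientwise by $z/(1-\|g\|z)$, and the parameters of such majorants add under composition. The third follows by homogeneity.

Left and right translations are triangular with unit diagonal in the coefficients, so they preserve Lebesgue measure. The set $\{\|g\|\le\rho\}$ has volume $2^{k-1}\rho^Q$, where
$$Q=k(k-1)/2\ge k^2/4.$$

Let $N(F,y)$ be the element of this group given by the Taylor expansion of $z\mapsto(F(y+z)-F(y))/F'(y)$. The chain rule reads
$$N(H\circ F,y)=D_{F'(y)}\big(N(H,F(y))\big)\,N(F,y).$$
Thus $\Gamma_i=N(F_i,y)$ and $\gamma_i=N(f_i,y_{i-1})$ satisfy $\Gamma_i=D_{\Lambda_{i-1}}(\gamma_i)\Gamma_{i-1}$. By Lemma 4.1(a), $\|\gamma_i\|\le C$.

Let $E$ be the event in the statement, which we may assume non-empty, and let $g$ be one value of $\Gamma_t$ on $E$. On $E$, the coefficients of $\Gamma_t$ are $O(t^k)$ and differ from those of $g$ by $O(t^kr^{2k-1})$. The group operations are polynomial, so the coefficients $c_2,\dots,c_k$ of $\Gamma_tg^{-1}$ are eventually at most $r^{k-1}$ in modulus. Hence
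$$\|\Gamma_tg^{-1}\|\le r\le\Lambda_t\quad\text{on }E.$$

We next use Pliss's selection of hyperbolic times. Call $i\in\{0,\dots,t-1\}$ *hyperbolic* if, for every $l\in(i,t]$, more than half of the blocks $i+1,\dots,l$ are regular. Proceeding from the left, we can cover the other times by disjoint intervals $[i,l)$ for which this condition fails. On $G_y$ there are therefore at most $t/5$ non-hyperbolic times.

Let $L$ be a large integer. If $E$ holds and $i\le t-L$ is hyperbolic, then $\Lambda_l\le\Lambda_ie^{-\beta(l-i)/2}$ for $i\le l\le t$. Consequently
$$\|\Gamma_{i+L}\,g^{-1}\|\le C\sum_{l=i+L}^t\Lambda_l\le\rho\Lambda_i,\qquad\rho=Ce^{-\beta L/2},$$
with constants independent of $L$. Let $E_i$ be the event that block $i+1$ is regular and $\|\Gamma_{i+L}g^{-1}\|\le\rho\Lambda_i$. It depends only on the first $i+L$ blocks. We claim that, for $\epsilon$ small in terms of $A,k,L$,
$$\mathbb P(E_i\mid f_1,\dots,f_i)\le C\rho^Q,\tag{6}$$
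with $C$ independent of $L$.

To see this, condition also on $H=f_{i+L}\circ\dots\circ f_{i+2}$. We may assume $|y_i|\le Y$. Use $(y',\lambda,\gamma)=(y_{i+1},\lambda_{i+1},\gamma_{i+1})$ as coordinates for $J^kf_{i+1}(y_i)$. Regularity confines this jet to a compact set $\mathcal K\subset\mathcal J_k$ which does not depend on $L$. The event $E_i$ confines it further to the set $S_0\subseteq\mathcal K$ where
$$\big\|D_\lambda(N(H,y'))\,\gamma\,g'\big\|\le\rho,\qquad g'=D_{1/\Lambda_i}(\Gamma_ig^{-1}).\tag{7}$$

By Lemma 4.1(a), the coefficients of $N(H,\cdot)$ are bounded and Lipschitz, with constants depending only on $k,L$. If $S_0$ is non-empty, (7) also bounds $g'$ in terms of $A,k,L$. So there is $\rho'=\rho'(A,k,L)>0$ such that $S_0^{\rho'}$ lies in a fixed compact neighbourhood of $\mathcal K$ and satisfies (7) with $2\rho$ in place of $\rho$. Integrating first over $\gamma$, and using translation invariance, we get $\operatorname{vol}(S_0^{\rho'})\le C\rho^Q$. Lemma 4.2 now gives (6).

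Fix $L$ so that $4C\rho^Q\le e^{-\beta LQ/4}$. On $E$, for large $t$, at least $t/2$ times $i\le t-L$ are hyperbolic. Some $n=\lceil t/(2L)\rceil$ of them lie in one residue class modulo $L$. There are at most $2L\cdot4^n$ possibilities for these $n$ times, and successive conditioning with (6) gives
$$\mathbb P(E)\le2L(4C\rho^Q)^n\le2Le^{-\beta k^2t/32}.$$
The proposition follows with $\kappa=\beta/(40A)$. $\square$

We now pass from jets of arbitrarily high order to jets of one fixed order. Fix a multiple $d$ of $8$ with $\kappa d\ge208$, and put
$$\delta_q=r^{3qd}\qquad(q=1,2,\dots).$$
A cube of the $\delta_q$-grid in $\mathbb R^{d+1}$ is *heavy at $y$* if it contains $J^dF_t(y)$ with probability at least $\delta_q^4$. Let $G_y^q$ be the event that $G_y$ holds, that $|F_t(y)|\le\sqrt t$, and that $J^dF_t(y)$ lies in no heavy cube of any of the sides $\delta_1,\dots,\delta_q$.

**Proposition 5.2** *For each $q\ge1$, eventually*
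$$\int_{-2\sqrt t}^{2\sqrt t}\big(1-\mathbb P(G_y^q)\big)\,dy\le C\sqrt t\,r.\tag{8}$$
*Furthermore, for all $y$, all $\rho\ge\delta_q$ and all sets $S$ of diameter at most $\rho$,*
$$\mathbb P\big(G_y^q\text{ and }J^dF_t(y)\in S\big)\le C\delta_1^{-2}\rho^2.\tag{9}$$

*Proof.* Inequality (9) is trivial for $\rho\ge\delta_1$. If $\delta_{j+1}\le\rho\le\delta_j$ with $j<q$, then $S$ meets boundedly many cubes of side $\delta_j$. The probability is then at most $C\delta_j^4\le C\delta_{j+1}^2\le C\rho^2$.

For (8), fix an interval $J$ of length $r$. Let $X$ be the random set of $y\in J$ for which $G_y$ holds and $J^dF_t(y)$ lies in a heavy cube of side $\delta_q$. We shall prove that
$$\mathbb E|X|\le(2q+1)r^2.\tag{10}$$
Summing (10) over $O(\sqrt t/r)$ intervals and over the scales $\delta_1,\dots,\delta_q$, and using (4) and (5), gives (8).

Fix points $z_1,\dots,z_q\in J$ at mutual distances at least $r^2$, and choose a heavy cube at each of them. There are at most $\delta_q^{-4q}=r^{-12q^2d}$ choices. Let $\Delta$ be the difference of two realisations of $F_t$ whose $d$-jets at these points lie in the chosen cubes. Let $P$ be the polynomial of degree less than $qd$ which agrees with $\Delta$ to order $d-1$ at every $z_i$.

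The divided differences in Newton's formula for $P$ are at most $C\delta_qr^{-2qd}=Cr^{qd}$. The same bound therefore holds for $P$ and its derivatives on $J$. By Rolle's theorem, each derivative of $\Delta-P$ of order less than $qd$ vanishes somewhere in $J$. Also $|\Delta^{(qd)}|\le Ct^{qd}$. With $k=qd/4$, we eventually have
$$|\Delta^{(i)}|\le Ct^{qd}r^{qd-i}\le r^{2k}\quad\text{on }J,\qquad0\le i\le k.$$

The chosen cubes thus confine $J^kF_t(z_1)$ to a set of diameter at most $r^{2k}$. Since $\kappa k^2\ge13q^2d$, Proposition 5.1 gives
$$\mathbb P(z_1,\dots,z_q\in X)\le r^{-12q^2d}\,r^{13q^2d}\le r^q.$$
The $r^2$-separated $q$-tuples in $X$ have volume at least $(|X|-2qr^2)_+^q$. By Fubini's theorem, this quantity has expectation at most $r^{2q}$. Jensen's inequality gives (10). $\square$

The order $d$ does not depend on $q$. We can therefore apply the projection theorem in a fixed dimension and choose the resolution afterwards.

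**Proposition 5.3** *There is $B\ge100A$ with the following property. Put $\delta=e^{-Bt}$. Call a square of the $\delta$-grid dense at $y$ if it contains $J^1F_t(y)$ with probability at least $\delta^{1.9}$, and let $\pi(y)$ be the probability that $J^1F_t(y)$ lies in a dense square. Then eventually*
$$\int_{|y|\le\sqrt t+1}\pi(y)\,dy\le C\sqrt t\,r.$$

*Proof.* Take $D=100d$, and let $\eta$ be given by Proposition 2.3. Choose $q\ge400$ with $3qd\eta\ge1$, and put $B=3qdA$. Then $\delta=\delta_q$ and $\delta^\eta\le r$. Put $w=\delta^{1/D}$. For $|y|\le2\sqrt t$, let $\sigma$ be the distribution, restricted to $G_y^q$, of
$$P(\theta)=\frac1t\sum_{i=0}^DF_t^{(i)}(y)\frac{(w\theta)^i}{i!}.$$
For large $t$ it is supported in the ball of radius $1/2$. A ball of radius $\rho\ge\delta$ confines $J^dF_t(y)$ to a set of diameter at most $2t\rho w^{-d}$. By (9), its mass is at most
$$Ct^2\delta^{-2/q-0.02}\rho^2\le\delta^{-0.03}\rho^2.$$

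For $|\theta|\le1$, Taylor's formula shows that $(P(\theta),P'(\theta))$ is within $Ct^Dw^{D+1}\le\delta$ of
$$t^{-1}\big(F_t(y+w\theta),\,wF_t'(y+w\theta)\big).$$
There are at most $\delta^{-1.9}$ dense squares at $y+w\theta$. The $\delta$-neighbourhoods of their images under $(u,v)\mapsto t^{-1}(u,wv)$ are covered by at most $\delta^{-1.91}$ squares of side $\delta$. Proposition 2.3 gives
$$\int_{-1}^1\pi(y+w\theta)\,d\theta\le2\big(1-\mathbb P(G_y^q)\big)+Cr.$$
Integrate over $|y|\le2\sqrt t$ and use (8). $\square$

## 6 The Distribution of the Couplings

We keep $A,M,B$ and $\delta=e^{-Bt}$ as above. Proposition 5.3 holds only on average over the initial point. To use it from a given point, we have to spread the distribution over successively finer scales.

Call a finitely supported measure $\nu$ of mass at most $1$ *$t$-spread* if it is supported in $[-\sqrt t,\sqrt t]$ and
$$\nu(J)\le e^{50Mt}|J|\quad\text{for every interval }J\text{ with }|J|\ge e^{-Bt}.$$
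Fix a real even Schwartz function $\chi$ whose Fourier transform equals $1$ on $[-\frac12,\frac12]$ and vanishes outside $[-1,1]$. Put
$$\chi_R(y)=R\chi(Ry),\qquad R_1=\delta^{-0.9},\qquad R_2=\delta^{-1.1},\qquad\Psi=\chi_{R_2}-\chi_{R_1}.$$
The Fourier estimate in the next proof adapts the $L^2$ method of projection theory, as in [9].

**Proposition 6.1** *The following holds eventually. Let $\nu$ be $t$-spread and put $t'=\lfloor1.05t\rfloor$. One can discard a set of pairs $(y,F_t)$ of $(\nu\times\mathbb P)$-measure at most $e^{-At/2}$ so that the image $\nu'$ of the remaining measure under $(y,F_t)\mapsto F_t(y)$ is $t'$-spread and satisfies $\|\nu'*\Psi\|_1\le e^{-At}$.*

*Proof.* Write $F=F_t$, $\ell=\delta^{0.7}$ and $K=e^{50Mt}$. Then $K\le e^{At/4}\le\delta^{-1/400}$. Cover $[-\sqrt t,\sqrt t]$ by disjoint intervals $I_j$ of length $\ell$, and choose $z_j\in I_j$ at which $\pi$ is at most its mean over $I_j$.

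For $y\in I_j$, discard $(y,F)$ if $J^1F(z_j)$ lies in a dense square, if $F'(z_j)<e^{-Mt}$, or if $\sup|F|>\sqrt t$. By (4) and Proposition 5.3, this removes mass at most $CK\sqrt t\,r$. Let $\omega$ be the image of what remains.

*Low frequencies.* Let $J$ be an interval of length $1/R_1$, and fix $F$. Suppose that $F^{-1}J$ meets some $I_j$ which is retained with $F$. By Lemma 4.1(a), $F'\ge e^{-Mt}/2$ within distance $2\ell$ of $z_j$. As $2e^{Mt}/R_1<\ell$, the interval $F^{-1}J$ has length at most $2e^{Mt}/R_1$. It follows that $\omega(J)\le2Ke^{Mt}|J|$, and hence
$$\|\omega*\chi_{R_1}\|_\infty\le Ce^{51Mt}.\tag{11}$$

*Intermediate frequencies.* On $I_j$, replace $F(y)$ by $F(z_j)+F'(z_j)(y-z_j)$. This moves points by at most $Ct\ell^2$, so it changes $\omega*\Psi$ in $L^1$ by at most $Ct\ell^2R_2=Ct\delta^{0.3}$. Let $\omega_j$ be the part of the modified measure which comes from $I_j$, and let $\sigma_j$ be the distribution of $(u,v)=J^1F(z_j)$ restricted to the retained $F$. Then
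$$\widehat{\omega_j}(\xi)=\int_{I_j}\widehat{\sigma_j}\big(\xi,\xi(y-z_j)\big)\,d\nu(y).$$
Since dense squares were discarded, a rectangle with both sides at least $\delta$ has $\sigma_j$-mass at most $C\delta^{-0.1}$ times its area.

Let $R_1/2\le R\le R_2$ and $R\le|\xi|\le2R$. The set of $y$ for which $\zeta=\xi(y-z_j)$ lies in a given unit interval has $\nu$-mass at most $K\max(R^{-1},\delta)$. We apply the Cauchy–Schwarz inequality, and then the bound $\sup|h|^2\le C\int(|h|^2+|h'|^2)$ on unit intervals. This gives
$$|\widehat{\omega_j}(\xi)|^2\le C\nu(I_j)K\max(R^{-1},\delta)\int_{|\zeta|\le3R\ell}\big(|\widehat{\sigma_j}|^2+|\partial_\zeta\widehat{\sigma_j}|^2\big)(\xi,\zeta)\,d\zeta.$$

For any positive measure $\sigma$ of mass at most $1$ on the plane, comparison with a Fejér kernel gives
$$\int_{|\xi|\le U}\int_{|\zeta|\le V}|\widehat\sigma|^2\le CUV\sup_Q\sigma(Q),$$
where $Q$ ranges over rectangles of size $U^{-1}\times V^{-1}$. We use this for $\sigma_j$ and for $v\sigma_j\le\sigma_j$, whose transform is $-i\partial_\zeta\widehat{\sigma_j}$. As $1/(R\ell)\ge\delta$, we obtain
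$$\int_{R\le|\xi|\le2R}|\widehat{\omega_j}|^2\le C\nu(I_j)K\delta^{-0.1}\max(R^{-1},R\delta^2)\le C\nu(I_j)K\delta^{0.8}.$$

There are $O(t)$ dyadic values of $R$ and $O(\sqrt t/\ell)$ intervals $I_j$. Therefore
$$\Big\|\sum_j\omega_j*\Psi\Big\|_2\le C(tK\delta^{0.8})^{1/2}\sum_j\nu(I_j)^{1/2}\le Ct^{3/4}K^{1/2}\delta^{0.05}.$$
Passing to the $L^1$ norm on $[-2\sqrt t,2\sqrt t]$ costs a factor $Ct^{1/4}$, and the rest of the line contributes $O(1/R_1)$. Thus, for large $t$,
$$\|\omega*\Psi\|_1\le\delta^{0.04}.\tag{12}$$

*The next scale.* Put $\delta'=e^{-Bt'}\ge\delta^{1.05}$. Let $U$ be the union of the intervals of the $\delta'$-grid whose $\omega$-mass exceeds $\frac13e^{52Mt}\delta'$. Then $|U|\le3e^{-52Mt}\omega(U)$. Put $h(y)=(1-\operatorname{dist}(y,U)/\delta')_+$. We have $\int h\le3|U|$ and
$$\|h-h*\chi_{R_2}\|_\infty\le C/(R_2\delta')\le C\delta^{0.05}.$$
By (11) and (12),
$$\omega(U)\le\int h\,d\omega\le Ce^{51Mt}|U|+2\delta^{0.04}\le\tfrac12\omega(U)+2\delta^{0.04}.$$

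Discard also the pairs with $F(y)\in U$. Their mass is at most $4\delta^{0.04}\le4e^{-4At}$, so the total discarded mass is eventually at most $e^{-At/2}$. The resulting measure $\nu'$ satisfies $\|\nu'*\Psi\|_1\le C\delta^{0.04}\le e^{-At}$, and
$$\nu'(J)\le e^{52Mt}|J|\le e^{50Mt'}|J|\quad\text{for }|J|\ge\delta'.\qquad\square$$

We now apply this proposition repeatedly. Put $a=A/100$, fix a large integer $t_1$, and let
$$t_{j+1}=\lfloor1.05t_j\rfloor,\qquad\tau_j=2+t_1+\dots+t_j\le27t_j.$$
A *trial* from a point $z$ follows the learning process through stages $0,1,2,\dots$ and declares certain paths to have failed. It does not alter the process.

Stage $0$ uses two blocks. It fails unless
$$|f_1(z)|\le Y'\quad\text{and}\quad J^1f_2(f_1(z))\in[-Y',Y']\times[\theta',1].$$
By Lemma 4.1, we can choose $Y'$ and $\theta'>0$ so that it fails with probability at most $e^{-2a}/4$ for every $z$. By Lemma 4.2, for small $\epsilon$, the surviving paths put mass at most $C|J|$ on each interval $J$ with $|J|\ge e^{-Bt_1}$. Here $C$ does not depend on $t_1$, so their distribution is $t_1$-spread if $t_1$ is large.

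Stage $j\ge1$ uses the next $t_j$ blocks. It fails, at time $\tau_j$, on the pairs discarded when Proposition 6.1 is applied to the surviving distribution. By induction, the distribution surviving stage $j$ is $t_{j+1}$-spread. If $\tau_*$ is the time of failure, then for $t_1$ large and every $z$,
$$\mathbb E\big[e^{a\tau_*};\ \tau_*<\infty\big]\le\frac14+\sum_{j\ge1}e^{0.27At_j-At_j/2}\le\frac12.\tag{13}$$
One threshold for $\epsilon$, depending only on $\phi$ and $A$, serves for all the stages.

We can now prove the basic estimate. The last step, in which a gain on a band of frequencies is iterated, follows the pattern of [6,14].

**Theorem 6.2** *For each $p\ge1$ there are $\epsilon(p),C(p)>0$ such that*
$$\big|\mathbb E\,e^{i\xi F_s(y)}\big|\le C(p)|\xi|^{-p}$$
*for all $0<\epsilon\le\epsilon(p)$, all real $y$, all integers $s\ge1$ and all $1\le|\xi|\le e^{ps}$.*

*Proof.* Put $L=C_0(80p)^2$ and take $A\ge1600pL$ in the preceding constructions. We may assume that $|\xi|$ is large. Choose $j$ with $e^{Bt_j}\le|\xi|<e^{Bt_{j+1}}$, and write $t=t_j$ and $\tau=\tau_j$. Then $\delta^{-1}\le|\xi|\le\delta^{-1.05}$. Put
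$$g_s(y)=\mathbb E\,e^{i\xi F_s(y)},\qquad\Phi(s)=\sup_y|g_s(y)|,\qquad s_*=Bt/L.$$
By the Markov property, $\Phi$ is non-increasing.

We first show that
$$|g_s(y)-(g_s*\Psi)(y)|\le C\delta^{2p}\qquad(0\le s\le s_*,\ |y|\le2\sqrt t).\tag{14}$$
By Lemma 4.1(a), $\|g_s^{(n)}\|_\infty\le C_n|\xi|^n$. The moments of $\chi$ of positive order vanish, so $\|g_s-g_s*\chi_{R_2}\|_\infty\le C_n\delta^{0.05n}$ for every $n$. It remains to bound
$$(g_s*\chi_{R_1})(y)=\mathbb E\int\chi(u)\exp\big(i\xi F_s(y-u/R_1)\big)\,du.$$
Lemma 4.1(c), with exponent $80p$, gives
$$\mathbb P\big(F_s'(y)<\delta^{0.05}\big)\le\delta^{4p}e^{4t+Ls}\le\delta^{4p-2}\le\delta^{2p}.$$
Outside this event, cut the integral off smoothly to $|u|\le\delta^{-0.1}$, at a cost $O(\delta^n)$ for every $n$. On this range, by Lemma 4.1(a), the phase has derivative at least $\frac12\delta^{-0.05}$ in modulus, and each higher derivative is at most a constant times the first. Repeated integration by parts bounds the integral by $C_n\delta^{0.05n}$. This proves (14).

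Call a trial *successful* if it survives stage $j$. Let $\nu_z$ be the distribution at time $\tau$ of a trial from $z$, restricted to success. Proposition 6.1 gives $\|\nu_z*\Psi\|_1\le e^{-At}\le e^{-a\tau}$. Hence, by (14),
$$\Big|\int g_s\,d\nu_z\Big|\le e^{-a\tau}\Phi(s)+C\delta^{2p}\qquad(0\le s\le s_*).\tag{15}$$

Starting from any $y$, run trials until one is successful, beginning each new trial at the time and place where the last one failed. Let $S$ be the starting time of the successful trial. By (13) and the strong Markov property, the expected number of trials is at most $2$, and
$$\mathbb E\,e^{aS}\le\sum_{n\ge0}2^{-n}=2.$$

Suppose that $s+2\tau\le s_*$, and write $g_{s+2\tau}(y)=\mathbb E\,g_s(F_{2\tau}(y))$. The event $S>\tau$ contributes at most $2e^{-a\tau}\Phi(s)$. Conditional on a trial starting at a time $s'\le\tau$ and a point $z$, its successful paths contribute $\int g_{s+\tau-s'}\,d\nu_z$. Summing over the trials and using (15), we get
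$$\Phi(s+2\tau)\le4e^{-a\tau}\Phi(s)+C\delta^{2p}.$$

For large $|\xi|$ we have $4e^{-a\tau}\le e^{-a\tau/2}\le\frac12$. Also $2\tau\le54t\le s_*$, so we can iterate $n=\lfloor s_*/(2\tau)\rfloor\ge s_*/(4\tau)$ times. This yields
$$\Phi(2n\tau)\le e^{-as_*/8}+C\delta^{2p}=\delta^{a/(8L)}+C\delta^{2p}\le C\delta^{2p}\le C|\xi|^{-p}.$$
Finally, $|\xi|\le e^{ps}$ implies $s\ge Bt/p\ge s_*\ge2n\tau$, and so $\Phi(s)\le\Phi(2n\tau)$. $\square$

*Proof of Theorem 3.1.* (i) By invariance,
$$\widehat{\nu_\epsilon}(\xi)=\int\mathbb E\,e^{i\xi F_s(y)}\,d\nu_\epsilon(y)$$
for every $s$. Apply Theorem 6.2 with $p=k+2$ and $s$ large. Fourier inversion gives the $C^k$ density.

(ii) By Lemma 4.1(b), the measures $\nu_\epsilon$ are tight as $\epsilon\to0$. By the convergence established in Lemma 4.2, every weak limit is invariant for the time-one map of (3). Two solutions of (3) driven by the same $W$ approach each other, so there is only one such probability measure. It is $Z^{-1}e^{-by^4/2}\,dy$, the stationary distribution of (3). Thus $\widehat{\nu_\epsilon}$ converges pointwise to the transform of this measure. By (i) and dominated convergence, it also converges in $L^1((1+|\xi|)^k\,d\xi)$, which proves (ii).

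(iii) If $\epsilon m\le4$, then $|J|\ge e^{-4k}$ and it suffices to enlarge $C_k$. Otherwise $s=\lfloor m/\lceil1/\epsilon\rceil\rfloor\ge\epsilon m/4$, and $x_m/\sqrt\epsilon$ is distributed as $F_s$ evaluated at an independent random point.

Inequality (5), for one fixed value of $A$, shows that $\sup_y\mathbb E\,F_s'(y)\le Ce^{-c_0s}$, where $c_0>0$ depends only on $\phi$. Applying Lemma 4.1(b) to the first block, we deduce that
$$\mathbb E|F_s(y)-F_s(y')|\le Ce^{-c_0s}\quad\text{for all }y,y'.$$
Put $R=e^{(k+1)\epsilon m}$ and use Theorem 6.2 with $p=4(k+1)$. For $|\xi|\le R$, the characteristic function of $x_m/\sqrt\epsilon$ differs from $\widehat{\nu_\epsilon}$ by at most $C\min(|\xi|e^{-c_0s},\xi^{-2})$. The integral of this bound over $[-R,R]$ is at most $Ce^{-c_0s/3}$.

By Selberg's construction [18], there are functions $S_-\le1_J\le S_+$ whose Fourier transforms are supported in $[-R,R]$ and which satisfy $\int|S_\pm-1_J|=2\pi/R$. Their transforms are bounded by $C|J|$. Integrate $S_\pm$ against the two distributions, and use the bound on the density from (i). We obtain
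$$\big|\mathbb P(x_m/\sqrt\epsilon\in J)-\nu_\epsilon(J)\big|\le C|J|e^{-c_0s/3}+C/R.$$
As $1/R\le e^{-\epsilon m}|J|$, this proves (iii). $\square$

We close with two consequences for expected values, both for admissible rules. The generalised Riemann sums
$$2^{-n}\sum_{i_1,\dots,i_n=\pm}g(\phi_{i_1}\cdots\phi_{i_n}0)$$
converge to $\int g\,d\mu_\epsilon$ whenever $g$ is bounded and continuous almost everywhere with respect to $\mu_\epsilon$ [7, Section 2]. For $\epsilon\le\epsilon_1$, Theorem 3.1(i) shows that this includes every function which is Riemann integrable on $I$ in the classical sense. Secondly, by Theorem 3.1(ii) and Scheffé's lemma,
$$\int g(x/\sqrt\epsilon)\,d\mu_\epsilon(x)\longrightarrow Z^{-1}\int g(y)e^{-by^4/2}\,dy\qquad(\epsilon\to0),$$
uniformly over all Borel functions $g$ with $|g|\le1$.
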